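# An Integration Theorem for the Strong Subdifferential of Strongly Quasiconvex Functions with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a strongly quasiconvex function can be recovered from its strong subdifferential. Consider two lower semicontinuous functions, strongly quasiconvex with modulus $\gamma$ on a closed convex subset of $\mathbb R^n$. We prove that if their $(\beta,\gamma)$-strong subdifferentials coincide for one $\beta>0$, then they differ by a constant on the set where these subdifferentials are nonempty. For $n\ge2$ the restriction to this set cannot be dropped. Contrary to a published result, the set need not be the whole domain, and it is meagre for a generic continuous strongly quasiconvex function on $\mathbb R^n$. We give a corrected existence theorem with an optimal modulus. We also show that the strong and star subdifferentials together determine a locally Lipschitz strongly quasiconvex function on $\mathbb R^n$ up to a constant, although for $n\geq 2$ neither subdifferential determines the other.

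**Keywords:** Nonconvex optimization; Strong quasiconvexity; Strong subdifferential; Integration of subdifferentials; Equilibrium problems

## 1 Introduction

Strongly quasiconvex functions, introduced by Polyak [15], include the strongly convex functions and many ratios from fractional programming. Kabgani and Lara [6] associated with them the strong subdifferential $\partial^K_{\beta,\gamma}$, which has since been used in algorithms and optimality conditions (see [5, 9, 10]).

Lara, Marcavillaca and Yen [9] obtained an extragradient method for equilibrium problems by substituting it for the star subdifferential used in [19]. They argue through examples that it is the more informative of the two [9, Remark 3.3]. The star subdifferential depends only on the sublevel sets, so it cannot distinguish $h$ from $2h$. This suggests the following question:

$$\text{Does }\ \partial^K_{\beta,\gamma}h_1=\partial^K_{\beta,\gamma}h_2\ \text{ imply that } h_2-h_1 \text{ is constant?}\tag{1.1}$$

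For the convex subdifferential, the positive answer is the theorem of Moreau and Rockafellar [12, 16]. It was extended to certain classes of nonconvex functions in [14, 17], and determination by slopes was studied in [3, 13]. In the quasiconvex setting, De Pascale and Pegon [4] recently proved a Rockafellar-type theorem for normal cone operators, which again do not see the values of the function.

The usual nonsmooth subdifferentials cannot determine strongly quasiconvex functions. For $t>0$, let $h_t(x)=x^2$ on $[-1,1]$ and $h_t(x)=x^2+t$ elsewhere. These functions are lower semicontinuous (lsc) and strongly quasiconvex, and they all have the same Fréchet, limiting, Clarke and star subdifferentials. As far as we know, (1.1) has not been considered. The closest result is [11, Proposition 4.2], which relates strong subgradients to proximal points of a truncation of the function.

In this paper, we answer (1.1) for lsc strongly quasiconvex functions. The difference $h_2-h_1$ is always constant on the set where strong subgradients exist (Theorem 3.1). According to [6, Corollary 38(a)], restated in [5], [9, Lemma 2.4] and [10], that set is all of $K$. We show that this statement is true for $n=1$ and false, even generically, for $n\ge2$ (Theorem 3.5), and we replace it by an optimal one (Theorem 3.2).

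It follows that, for $n\ge2$, a family of strong subdifferentials determines all functions of the class up to constants if and only if one of its two parameters is not bounded away from zero (Theorem 3.4). For locally Lipschitz functions on $\mathbb R^n$, the star subdifferential supplies the missing information (Theorem 3.3). Finally, we give consequences for fractional programming and for the algorithm of [9].

## 2 Preliminaries and Basic Definitions

We denote by $\mathbb B(c,r)$ the closed Euclidean ball with center $c$ and radius $r$. Throughout, $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\beta,\gamma,\sigma$ are positive numbers. For $h:K\to\mathbb R$ and $\alpha\in\mathbb R$, we write
$$S_\alpha(h):=\{y\in K: h(y)\le\alpha\},\qquad h^\alpha:=\max\{h,\alpha\}.$$

The function $h$ is strongly quasiconvex with modulus $\gamma$ if
$$h(v)\le\max\{h(x),h(y)\}-\frac\gamma2\|v-x\|\,\|v-y\|,\quad\forall\,x,y\in K,\ \forall\,v\in[x,y].\tag{2.1}$$
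In that case $x$ is an extreme point of $S_{h(x)}(h)$, and $h<h(x)$ on $]x,y[$ for every other point $y$ of this set.

We denote by $\mathcal Q_\gamma(K)$ the class of lsc functions satisfying (2.1), and by $\mathcal C_\gamma$ the continuous members of $\mathcal Q_\gamma(\mathbb R^n)$. Since $\mathcal Q_\gamma(K)\subseteq\mathcal Q_\sigma(K)$ for $\sigma\le\gamma$, every result below may be applied with a smaller modulus.

**Lemma 2.1.** ([8, Theorem 1 and Corollary 3]) *Every $h\in\mathcal Q_\gamma(K)$ has compact sublevel sets and a unique minimizer.*

Hence, for $g=h$ or $g=h^\alpha$ and every $z\in\mathbb R^n$, the set
$$\operatorname{Prox}_{\beta g}(z):=\operatorname*{argmin}_{y\in K}\Big\{g(y)+\frac1{2\beta}\|y-z\|^2\Big\}$$
is nonempty and compact.

The strong subdifferential $\partial^K_{\beta,\sigma}h(x)$ at $x\in K$ (see [6]) is the set of $\xi\in\mathbb R^n$ such that, for all $y\in K$ and $\lambda\in[0,1]$,
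$$\max\{h(y),h(x)\}-h(x)\ge\frac\lambda\beta\langle\xi,y-x\rangle+\frac\lambda2\Big(\sigma-\frac\lambda\beta-\lambda\sigma\Big)\|y-x\|^2.\tag{2.2}$$
We omit $K$ when $K=\mathbb R^n$, and we put $D_{\beta,\sigma}(h):=\{x\in K:\partial^K_{\beta,\sigma}h(x)\ne\emptyset\}$.

The star subdifferential is
$$\partial^\star h(x):=\{\xi:\langle\xi,y-x\rangle<0\text{ whenever }h(y)<h(x)\}.$$
For $h\in\mathcal C_\gamma$, the set $\partial^\star h(x)\cup\{0\}$ is the normal cone to $S_{h(x)}(h)$ at $x$.

We will use two radii. The first, $\rho_h(x)$, is the radius of the smallest ball containing $S_{h(x)}(h)$. The second requires $x$ to lie on the boundary of the ball:
$$R_h(x):=\inf\{\|x-c\|:\ S_{h(x)}(h)\subseteq\mathbb B(c,\|x-c\|)\}\in[0,+\infty].$$
The infimum is attained when finite. We have $\rho_h\le R_h$, and both vanish exactly at the minimizer. Note that, for $\tau>0$,
$$\langle p,y-x\rangle\le-\frac\tau2\|y-x\|^2\iff y\in\mathbb B\Big(x-\frac p\tau,\frac{\|p\|}\tau\Big).\tag{2.3}$$

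**Lemma 2.2.** (cf. [10, Proposition 1]) *Let $h\in\mathcal Q_\gamma(K)$, and suppose that $h(y)\ge h(x)+\langle p,y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $K$. Then $\langle p,y-x\rangle\le-\frac\gamma2\|y-x\|^2$ for all $y\in S_{h(x)}(h)$. In particular, $R_h(x)\le\|p\|/\gamma$.*

*Proof.* Apply (2.1) with $v=x+\lambda(y-x)$, divide by $\lambda$ and let $\lambda\downarrow0$. □

**Lemma 2.3.** *The following assertions hold:*

*(a) Let $h,h_j\in\mathcal Q_\gamma(K)$ with $h_j\to h$ pointwise, $x^j\to x$ and $h_j(x^j)\to h(x)$. If $R_{h_j}(x^j)\le r<+\infty$ for all $j$, then $R_h(x)\le r$.*

*(b) Let $n\ge2$, and let $h\in\mathcal C_\gamma$ be of class $C^2$ near $x$, with $\nabla^2h\preceq LI$ there for some $L>0$. Then $R_h(x)\ge\|\nabla h(x)\|/L$.*

*Proof.* (a): Along a subsequence, the centers of the corresponding balls converge to some $c$ with $\|x-c\|\le r$. If $h(y)<h(x)$, then eventually $h_j(y)<h_j(x^j)$, so $\|y-c\|\le\|x-c\|$. Every point of $S_{h(x)}(h)\setminus\{x\}$ is a limit of such points $y$.

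(b): By Taylor's formula and (2.3), $S_{h(x)}(h)$ contains all points near $x$ of a ball of radius $\|\nabla h(x)\|/L$ whose boundary passes through $x$. Since $n\ge2$, no smaller ball with $x$ on its boundary contains all these points. □

## 3 Integration of the Strong Subdifferential

### 3.1 Determination Where Strong Subgradients Exist

We first show that only the endpoints $\lambda\downarrow0$ and $\lambda=1$ matter in (2.2). The necessity of (B) and (P) below is known from [6, Proposition 40] and [11, Proposition 4.2], respectively.

**Proposition 3.1.** *Let $h\in\mathcal Q_\gamma(K)$.*

*(a) Let $x\in K$ and $\alpha=h(x)$. Then $\xi\in\partial^K_{\beta,\gamma}h(x)$ if and only if both of the following hold:*
$$\langle\xi,y-x\rangle\le-\frac{\beta\gamma}2\|y-x\|^2,\quad\forall\,y\in S_\alpha(h),\tag{B}$$
$$x\in\operatorname{Prox}_{\beta h^\alpha}(x+\xi).\tag{P}$$

*(b) If $\alpha\in\mathbb R$, $w\in\operatorname{Prox}_{\beta h^\alpha}(z)$ and $h(w)>\alpha$, then $z-w\in\partial^K_{\beta,\gamma}h(w)$.*

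*Proof.* (a): Conditions (B) and (P) follow from (2.2) by letting $\lambda\downarrow0$ and by taking $\lambda=1$. Conversely, assume both. Fix $y\in K$ and $\lambda\in\,]0,1]$, and put $d=y-x$.

If $h(x+\lambda d)\ge\alpha$, then (2.1) and (P) give
$$h^\alpha(y)-\lambda(1-\lambda)\frac\gamma2\|d\|^2\ge h(x+\lambda d)\ge\alpha+\frac\lambda\beta\langle\xi,d\rangle-\frac{\lambda^2}{2\beta}\|d\|^2,$$
which is (2.2).

Otherwise, let $t\in[\lambda,1]$ be the largest number with $x+td\in S_\alpha(h)$. By (B), $\langle\xi,d\rangle\le-\frac{\beta\gamma t}2\|d\|^2$. So the right-hand side of (2.2) is at most
$$\frac\gamma2\lambda(1-t)\|d\|^2\le\frac\gamma2t(1-t)\|d\|^2.$$
If $t=1$, we are done. If $t<1$, then $\alpha<h(x+sd)\le h^\alpha(y)-\frac\gamma2s(1-s)\|d\|^2$ for $s\in\,]t,1]$, and we let $s\downarrow t$.

(b): Since $h$ is lsc, $h^\alpha=h$ near $w$. Thus $w$ is a local minimizer of $h+\frac1{2\beta}\|\cdot-z\|^2$, and Lemma 2.2 gives (B) at $w$. Condition (P) holds because $h^{h(w)}\ge h^\alpha$, with equality at $w$. □

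For $\alpha<\min h$, part (b) reduces to [6, Proposition 36]. In particular, all proximal points of $h$, including its minimizer, belong to $D_{\beta,\gamma}(h)$.

We now prove the main result. Its first step relies on the classical fact that a proximity operator determines the Moreau envelope up to a constant (cf. [12]). The idea of comparing two functions along an orbit appears in [3, 13], where the orbits descend. Here we construct an ascending one.

**Theorem 3.1.** *Let $h_1,h_2\in\mathcal Q_\gamma(K)$. Suppose that, for some $\beta>0$, we have $\partial^K_{\beta,\gamma}h_1(x)=\partial^K_{\beta,\gamma}h_2(x)$ for all $x\in K$. Then $h_2-h_1$ is constant on $D_{\beta,\gamma}(h_1)$.*

*Proof.* Denote the common subdifferential by $A(x)$, and put $u:=h_2-h_1$.

*Step 1: a common proximal point.* Fix $z\in\mathbb R^n$, and let $G(z):=\{x\in K:z-x\in A(x)\}$. Let $w_i$ minimize $h_i$ on $\operatorname{Prox}_{\beta h_i}(z)$. Then $w_i\in G(z)$.

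Take $x\in G(z)\setminus\{w_i\}$. If $h_i(x)<h_i(w_i)$, then (P) at $x$ gives $x\in\operatorname{Prox}_{\beta h_i}(z)$, against the choice of $w_i$. Hence $h_i(w_i)\le h_i(x)$, and (B) at $x$ gives
$$\|z-w_i\|^2\ge\|z-x\|^2+\|x-w_i\|^2>\|z-x\|^2.$$
So $w_i$ is the unique point of $G(z)$ farthest from $z$. Therefore $w_1=w_2=:w(z)$.

The finite convex functions
$$\psi_i(z):=\max_{y\in K}\Big\{\langle z,y\rangle-\frac12\|y\|^2-\beta h_i(y)\Big\}$$
both have $w(z)$ as a maximizer, hence as a subgradient at $z$. Thus $\psi_1-\psi_2$ is locally Lipschitz with zero gradient almost everywhere, so it is constant. Consequently, there is $C\in\mathbb R$ such that
$$u(w(z))=C,\quad\forall\,z\in\mathbb R^n.\tag{3.1}$$

*Step 2: an ascending orbit.* Fix $x^0\in K$ and $\xi^0\in A(x^0)$. By symmetry, it suffices to prove that $u(x^0)\le C$. Put $\alpha:=h_1(x^0)$, $g:=h_1^\alpha$ and $z^0:=x^0+\xi^0$. By (P), $x^0\in\operatorname{Prox}_{\beta g}(z^0)$. Given $\varepsilon>0$, define
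$$z^{k+1}:=z^k+\varepsilon\xi^k,\qquad x^{k+1}\in\operatorname{Prox}_{\beta g}(z^{k+1}),\qquad\xi^{k+1}:=z^{k+1}-x^{k+1},$$
with the rule
$$x^{k+1}:=w(z^{k+1})\quad\text{whenever }h_1(w(z^{k+1}))>\alpha.\tag{3.2}$$
This choice is admissible because $g\ge h_1$, with equality at that point.

We claim that $\xi^k\in A(x^k)$ and $h_1(x^k)\ge\alpha$ for all $k$. Assume this for $k$, and put $d:=x^{k+1}-x^k$. The minimality of $x^k$ and of $x^{k+1}$ gives
$$\frac1\beta\langle\xi^k,d\rangle-\frac{\|d\|^2}{2\beta}\le g(x^{k+1})-g(x^k)\le\frac{1+\varepsilon}\beta\langle\xi^k,d\rangle-\frac{\|d\|^2}{2\beta}.\tag{3.3}$$
In particular, $\langle\xi^k,d\rangle\ge0$.

If $d\ne0$, then (B) forces $h_i(x^{k+1})>h_i(x^k)$ for both $i=1,2$, and Proposition 3.1(b) gives $\xi^{k+1}\in A(x^{k+1})$. If $d=0$, then $\xi^{k+1}=(1+\varepsilon)\xi^k$ still satisfies (B) for $h_1$. It also satisfies (P), because $\max\{h_1,h_1(x^k)\}\ge g$ with equality at $x^k$. This proves the claim.

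In both cases $\Delta_i:=h_i(x^{k+1})-h_i(x^k)\ge0$. Let $\mu:=\beta\gamma/(1+\beta\gamma)$, and note that the quadratic term of (2.2) vanishes at $\lambda=\mu$. Applying (2.2) to $h_1$ with $\lambda=\mu$, and to $h_2$ with $\lambda=1$ together with (3.3), we obtain
$$\Delta_1\ge\frac\mu\beta\langle\xi^k,d\rangle,\qquad\Delta_2\ge\Delta_1-\frac\varepsilon\beta\langle\xi^k,d\rangle\ge\Big(1-\frac\varepsilon\mu\Big)\Delta_1.$$
Next, put $E_k:=h_1(x^k)-\alpha+\frac1{2\beta}\|\xi^k\|^2$. By the minimality of $x^{k+1}$,
$$E_{k+1}\le h_1(x^k)-\alpha+\frac{(1+\varepsilon)^2}{2\beta}\|\xi^k\|^2\le(1+\varepsilon)^2E_k.\tag{3.4}$$
Summing the inequalities for $\Delta_2$ therefore yields
$$u(x^0)\le u(x^k)+\frac\varepsilon\mu\big(h_1(x^k)-\alpha\big)\le u(x^k)+\frac\varepsilon\mu e^{2k\varepsilon}E_0.\tag{3.5}$$

*Step 3: locating $w(z^k)$.* For $y\in S_\alpha(h_1)$, put $a_k:=\langle\xi^k,x^k-y\rangle$ and
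$$Q_k(y):=\frac{\|y-z^k\|^2}{2\beta}-E_k=\frac{\|y-x^k\|^2}{2\beta}+\frac{a_k}\beta-\big(h_1(x^k)-\alpha\big).$$
By (B), $a_k\ge\frac{\beta\gamma}2\|y-x^k\|^2$. Hence $Q_k(y)\le a_k/(\beta\mu)$ and $Q_0(y)\ge\|y-x^0\|^2/(2\beta)$. The first inequality of (3.4) gives
$$Q_{k+1}(y)\ge Q_k(y)+\frac\varepsilon\beta a_k\ge(1+\varepsilon\mu)Q_k(y).$$
Thus $Q_k(y)\ge(1+k\varepsilon\mu)\|y-x^0\|^2/(2\beta)$.

If $w(z^k)\in S_\alpha(h_1)$, then its minimality gives $Q_k(w(z^k))\le\alpha-h_1(w(z^k))$. Therefore
$$w(z^k)\in S_\alpha(h_1)\ \Longrightarrow\ \|w(z^k)-x^0\|^2\le\frac{2\beta(\alpha-\min h_1)}{1+k\varepsilon\mu}.\tag{3.6}$$

*Step 4: conclusion.* Suppose that $u(x^0)>C$. Given $T>0$, choose $k\ge1$ so large that $\varepsilon:=T/k$ satisfies $\frac\varepsilon\mu e^{2T}E_0<u(x^0)-C$. Then $u(x^k)>C$ by (3.5), so $x^k\ne w(z^k)$ by (3.1).

By (3.2), the point $w_T:=w(z^k)$ lies in $S_\alpha(h_1)$. Hence $h_2(w_T)\le\alpha+C$ by (3.1), and $w_T\to x^0$ as $T\to+\infty$ by (3.6). Since $h_2$ is lsc, $h_2(x^0)\le\alpha+C$. This means $u(x^0)\le C$, a contradiction. □

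### 3.2 Existence of Strong Subgradients

In order to apply Theorem 3.1, we need to know where strong subgradients exist. We begin with an error bound, obtained by the usual variational argument (see [1]).

**Proposition 3.2.** *Let $h\in\mathcal Q_\gamma(K)$, and suppose that the smallest ball containing $S:=S_\alpha(h)$ has radius $\rho>0$. Define $\omega(t):=\gamma\rho t$ for $t\le2\rho$, and $\omega(t):=\gamma(\rho^2+t^2/4)$ for $t\ge2\rho$. Then*
$$h^\alpha(y)\ge\alpha+\omega(\operatorname{dist}(y,S)),\quad\forall\,y\in K.$$

*Proof.* Note that $\omega'(t)=\gamma\max\{\rho,t/2\}$. Fix $y\in K$ and $\varepsilon>0$, and put
$$s(w):=\operatorname{dist}(y,S)-\sqrt{\|w-y\|^2+\varepsilon^2}.$$
Then $\|\nabla s\|<1$ and $s(w)\le\operatorname{dist}(w,S)$. Since $s$ is bounded above, $h^\alpha-\omega\circ s$ attains its minimum over $K$ at some $w$.

If $h(w)>\alpha$, then $w$ is a local minimizer of $h-\omega\circ s$. By Lemma 2.2, $S\cup\{w\}$ lies in a ball of radius strictly less than $\max\{\rho,\operatorname{dist}(w,S)/2\}$, which is impossible.

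Hence $w\in S$ and $s(w)\le0$. Comparing the values at $y$ and $w$ gives $h^\alpha(y)-\omega(\operatorname{dist}(y,S)-\varepsilon)\ge\alpha$. Let $\varepsilon\downarrow0$. □

**Theorem 3.2.** *Let $h\in\mathcal Q_\gamma(K)$, and let $x\in K$ be different from the minimizer.*

*(a) Every $\xi\in\partial^K_{\beta,\sigma}h(x)$ satisfies $\|\xi\|\ge\beta\sigma R_h(x)$. In particular, if $R_h(x)=+\infty$, then $\partial^K_{\beta,\sigma}h(x)=\emptyset$ for all $\beta,\sigma>0$.*

*(b) If $R_h(x)<+\infty$, then $\partial^K_{\beta,\sigma}h(x)\ne\emptyset$ for every $\beta>0$ and every*
$$0<\sigma\le\gamma\,\frac{\rho_h(x)}{R_h(x)}.\tag{3.7}$$

*Proof.* (a): Let $\lambda\downarrow0$ in (2.2) for $y\in S_{h(x)}(h)$, and use (2.3).

(b): Write $\rho=\rho_h(x)$, $R=R_h(x)$ and $S=S_{h(x)}(h)$. Take $c$ with $\|x-c\|=R$ and $S\subseteq\mathbb B(c,R)$, and put $\xi:=\beta\sigma(x-c)$. The right-hand side of (2.2) is at most
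$$\Theta:=\frac{\lambda\sigma}2\big(\|y-c\|^2-R^2\big)-\frac{\lambda^2\sigma}2\|y-x\|^2.$$
Let $t:=\|y-c\|-R$. If $t\le0$, then $\Theta\le0$ and (2.2) holds. If $t>0$, then $t\le\operatorname{dist}(y,S)\le\|y-x\|$, and (3.7) gives
$$\Theta\le\gamma\Big(\lambda\rho t+\lambda(1-\lambda)\frac{t^2}2\Big).$$
For $t\le2\rho$, the bracket is at most $\lambda(2-\lambda)\rho t\le\rho t$. For $t\ge2\rho$, the inequality $\lambda\rho t\le\rho^2+\lambda^2t^2/4$ bounds it by $\rho^2+t^2/4$. Thus $\Theta\le\omega(t)$, and Proposition 3.2 yields (2.2). □

Part (b) of the next corollary is essentially due to Vial [18].

**Corollary 3.1.** *Let $h\in\mathcal Q_\gamma(K)$ and $\beta>0$.*

*(a) If $n=1$, then $D_{\beta,\gamma}(h)=K$.*

*(b) If $h$ is $L$-Lipschitz on a neighborhood of $x$ in $K$, then $R_h(x)\le L/\gamma$.*

*(c) If $h\in\mathcal C_\gamma$, then $D_{\beta,\gamma}(h)$ meets every nonempty level set $\{h=\alpha\}$.*

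*(d) If $h\in\mathcal C_\gamma$, then almost every point belongs to $D_{\beta,\sigma}(h)$ for some $\sigma>0$.*

*Proof.* (a): Each $x$ is an endpoint of the interval $S_{h(x)}(h)$, so $R_h(x)=\rho_h(x)$.

(b): Take $w^j\in\operatorname{Prox}_{h/j}(x)$. Then $w^j\to x$, since $\frac j2\|w^j-x\|^2\le h(x)-\min h$. Comparing $w^j$ with $w^j+t(x-w^j)$ as $t\downarrow0$ gives $j\|x-w^j\|\le L$ for large $j$. Now apply Lemmas 2.2 and 2.3(a).

(c): The boundary of the smallest ball containing $S_\alpha(h)$ meets this set at some point $x$. By continuity $h(x)=\alpha$, so $R_h(x)=\rho_h(x)$.

(d): Real-valued quasiconvex functions on $\mathbb R^n$ are differentiable almost everywhere (see [2]). At such points $R_h$ is finite by Lemma 2.2. □

We can now combine the two subdifferentials compared in [9].

**Theorem 3.3.** *Let $h_1,h_2\in\mathcal C_\gamma$ be locally Lipschitz. If $\partial^\star h_1=\partial^\star h_2$ and $\partial_{\beta,\gamma}h_1=\partial_{\beta,\gamma}h_2$ for some $\beta>0$, then $h_2-h_1$ is constant on $\mathbb R^n$.*

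*Proof.* By Theorem 3.1 and Corollary 3.1(a),(c), it suffices to show, for $n\ge2$ and $\alpha>\min h_1$, that $h_2$ is constant on $\Gamma:=\{h_1=\alpha\}$. This set is the boundary of a convex body, so any two of its points are joined by a Lipschitz curve $p:[0,1]\to\Gamma$.

Let $t\in\,]0,1[$ be a point where $p$ and $h_2\circ p$ are differentiable. Then $p'(t)$ is orthogonal to the normal cone of $S_\alpha(h_1)$ at $p(t)$. By hypothesis, this is also the normal cone of $S:=S_{h_2(p(t))}(h_2)$ at $p(t)$.

Hence both $\pm p'(t)$ are tangent to $S$, and $\operatorname{dist}(p(t\pm s),S)=o(s)$ as $s\downarrow0$. Since $h_2$ is locally Lipschitz, $h_2(p(t\pm s))\le h_2(p(t))+o(s)$. Thus the Lipschitz function $h_2\circ p$ has zero derivative almost everywhere, so it is constant. □

### 3.3 Sharpness of the Results

All our counterexamples come from the following gluing procedure.

**Proposition 3.3.** *Let $h\in\mathcal C_\gamma$, $a<b$ and $\varepsilon>0$. Let $g:\mathbb R^n\to\mathbb R$ be strongly convex with modulus $\gamma$, with $g\le h+\varepsilon$ on $S_b(h)$. Define*
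$$H:=h+\varepsilon\min\Big\{1,\frac{\max\{h-a,0\}}{b-a}\Big\},\qquad\widetilde h:=\max\big\{H,\min\{g,h+\varepsilon\}\big\}.$$
*Then $\widetilde h\in\mathcal C_\gamma$ and $h\le\widetilde h\le h+\varepsilon$. If $h$ is locally Lipschitz, so is $\widetilde h$.*

*Proof.* Only (2.1) needs proof. We have $H=\phi\circ h$ with $\phi(t)-t$ nondecreasing, so $H$ satisfies (2.1). Moreover, $\widetilde h=\max\{H,g\}$ on $S:=S_b(h)$, and $\widetilde h=H$ outside $S$. It therefore suffices to show that, for $v\in[x,y]\cap S$ and $m:=\max\{\widetilde h(x),\widetilde h(y)\}$,
$$g(v)\le m-\frac\gamma2\|v-x\|\,\|v-y\|.$$
This is clear if $x,y\in S$. Otherwise, write $[x,y]\cap S=[x',y']$, with $x'$ the endpoint nearest to $x$, and put
$$p=\|x-x'\|,\quad q=\|y-y'\|,\quad s=\|v-x'\|,\quad t=\|v-y'\|.$$
We may assume that $p\ge q$. Then $p>0$, so $h(x')=b$ and $H(x')=b+\varepsilon$. Since $g\le b+\varepsilon$ on $S$,
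$$g(v)\le H(x')-\frac\gamma2st\le m-\frac\gamma2\big(p(s+t+q)+st\big)\le m-\frac\gamma2(p+s)(q+t).\qquad\square$$

**Proposition 3.4.** *Let $n\ge2$, $h\in\mathcal C_\gamma$, $x^0\in\mathbb R^n$ and $\varepsilon,r>0$. There exist $h_1,h_2\in\mathcal C_\gamma$ and an open ball $U\subseteq\mathbb B(x^0,1)$ centered at $x^0$ such that*
$$h\le h_i\le h+\varepsilon,\qquad h_1=h_2\text{ outside }U,\qquad h_1(x^0)\ne h_2(x^0),\qquad R_{h_i}>r\text{ on }U.$$
*If $h$ is locally Lipschitz, so are $h_1$ and $h_2$.*

*Proof.* Let $a:=h(x^0)$, and let $\nu$ be a unit normal to $S_a(h)$ at $x^0$. For $y\in S_a(h)\setminus\{x^0\}$, the midpoint of $[x^0,y]$ is interior to $S_a(h)$, so $\langle\nu,y-x^0\rangle<0$. Put
$$g_1(y):=a+\frac\varepsilon2+T\langle\nu,y-x^0\rangle+\gamma\|y-x^0\|^2.$$
The compact sets $\{y\in S_a(h):g_1(y)\ge h(y)+\varepsilon\}$ decrease as $T$ grows and have empty intersection. So we may fix $T>3\gamma(r+1)$ with $g_1<h+\varepsilon$ on $S_a(h)$. By compactness again, the same inequality holds on $S_b(h)$ for some $b>a$.

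Let $H$ be as in Proposition 3.3. Since $H(x^0)=a$, we can choose $U$ with $H<g_1<h+\varepsilon$ on its closure. Take a smooth function $\chi$, compactly supported in $U$ and equal to $1$ near $x^0$. For small $\delta>0$, the function $g_2:=g_1+\delta\chi$ satisfies $H<g_2<h+\varepsilon$ on $U$ and $\gamma I\preceq\nabla^2g_2\preceq3\gamma I$.

Let $h_i$ be obtained from $g_i$ by Proposition 3.3. Then $h_1=h_2$ outside $U$. On $U$ we have $h_i=g_i$ and $\|\nabla g_i\|\ge T-3\gamma>3\gamma r$, so $R_{h_i}>r$ there by Lemma 2.3(b). □

The next result identifies the families of parameters that determine the whole function.

**Theorem 3.4.** *Let $P\subseteq\,]0,+\infty[\,\times\,]0,\gamma]$ be nonempty, and let $\kappa:=\inf_{(\beta,\sigma)\in P}\min\{\beta,\sigma\}$. Consider the condition*
$$\partial^K_{\beta,\sigma}h_1(x)=\partial^K_{\beta,\sigma}h_2(x),\quad\forall\,x\in K,\ \forall\,(\beta,\sigma)\in P.\tag{3.8}$$

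*(a) If $n=1$ or $\kappa=0$, then any $h_1,h_2\in\mathcal Q_\gamma(K)$ satisfying (3.8) differ by a constant on $K$.*

*(b) Let $n\ge2$, $\kappa>0$ and $K=\mathbb R^n$. For every $h\in\mathcal C_\gamma$ and $\varepsilon\in\,]0,1]$, there are $h_1,h_2\in\mathcal C_\gamma$ with $h\le h_i\le h+\varepsilon$ which satisfy (3.8) and whose difference is not constant. Moreover, all the subdifferentials in (3.8) are empty on a common open ball. If $h$ is locally Lipschitz, so are $h_1$ and $h_2$.*

*Proof.* (a): Every set $D_{\beta,\sigma}(h_1)$ contains the minimizer of $h_1$. By Theorem 3.1, $h_2-h_1$ equals a single constant $C$ on $D:=\bigcup_PD_{\beta,\sigma}(h_1)$. If $n=1$, then $D=K$.

Let $\kappa=0$ and $x\in K$. Take $w_t\in\operatorname{Prox}_{th_1}(x)$, so that $h_1(w_t)\le h_1(x)$ and $w_t\to x$ as $t\downarrow0$. If $\inf_P\beta=0$, then $w_t\in D$ along a sequence $t\downarrow0$, by Proposition 3.1(b). If $\inf_P\sigma=0$, then every $w_t$ lies in $D$, by Lemma 2.2 and Theorem 3.2(b). In both cases, lower semicontinuity gives $h_2(x)\le h_1(x)+C$. The reverse inequality follows by symmetry.

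(b): Fix $x^0\in\mathbb R^n$, and define
$$\bar\alpha:=1+\max_{\mathbb B(x^0,1)}h,\qquad Z:=S_{\bar\alpha}(h),\qquad M:=1+\max_{Z+\mathbb B(0,1)}h-\min h,\qquad r_0:=\frac M\kappa+\frac1{2\kappa^2}.$$
Apply Proposition 3.4 with $r:=r_0+\operatorname{diam}Z$, and note that $U\subseteq Z$. Let $(\beta,\sigma)\in P$.

Let $x\in Z$ and $\xi\in\partial_{\beta,\sigma}h_i(x)$. Taking $\lambda=1$ and $\|y-x\|=1$ in (2.2) gives $\|\xi\|\le\beta M+\frac12$. Hence
$$R_{h_i}(x)\le\frac{\|\xi\|}{\beta\sigma}\le r_0.\tag{3.9}$$
In particular, both subdifferentials are empty on $U$.

Now let $x\in\mathbb R^n$ and $\xi\in\partial_{\beta,\sigma}h_1(x)$. Then $x\notin U$, so $\alpha:=h_1(x)=h_2(x)$. If $\alpha\ge\bar\alpha$, then $h_1^\alpha=h_2^\alpha$, and so $\xi\in\partial_{\beta,\sigma}h_2(x)$. If $\alpha<\bar\alpha$, then $x\in S_\alpha(h_2)\subseteq Z$, and we verify (B) and (P) for $h_2$ with modulus $\sigma$.

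For (B), put $c:=x-\xi/(\beta\sigma)$, and let $w$ be a point of $S_\alpha(h_2)$ farthest from $c$. By (3.9), $R_{h_2}(w)\le\|w-c\|\le r$. So $w\notin U$, and hence $w\in S_\alpha(h_1)$. Condition (B) for $h_1$ gives $\|w-c\|\le\|x-c\|$. By (2.3), this is (B) for $h_2$.

For (P), take $v\in\operatorname{Prox}_{\beta h_2^\alpha}(x+\xi)$. We must show that
$$h_2^\alpha(v)+\frac1{2\beta}\|v-x-\xi\|^2\ge\alpha+\frac1{2\beta}\|\xi\|^2.$$
If $h_2(v)\le\alpha$, this follows from (B). If $h_2(v)>\alpha$, then $v\in D_{\beta,\sigma}(h_2)$ by Proposition 3.1(b). So $v\notin U$, and the inequality follows from (P) for $h_1$.

Thus $\partial_{\beta,\sigma}h_1(x)\subseteq\partial_{\beta,\sigma}h_2(x)$. The opposite inclusion is symmetric. □

**Remark 3.1.** For $n\ge2$, neither of the two subdifferentials determines the other on the locally Lipschitz members of $\mathcal C_\gamma$. Indeed, take $P=\{(\beta,\gamma)\}$ and $h=\frac\gamma2\|\cdot\|^2$ in Theorem 3.4(b). The resulting functions have the same strong subdifferential, so their star subdifferentials differ by Theorem 3.3. For $h$ and $2h$, the roles are reversed.

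The absence of strong subgradients is typical in the sense of Baire. We endow $\mathcal C_\gamma$ with the topology of uniform convergence on compact sets. It is closed in $C(\mathbb R^n)$, hence completely metrizable.

**Theorem 3.5.** *Let $n\ge2$. For every $h$ in a dense $G_\delta$ subset of $\mathcal C_\gamma$, the set*
$$\{x\in\mathbb R^n:\ \partial_{\beta,\sigma}h(x)=\emptyset\ \text{ for all }\beta,\sigma>0\}$$
*is a dense $G_\delta$ subset of $\mathbb R^n$ which contains $\mathbb Q^n$.*

*Proof.* By Theorem 3.2, this set equals $\{x:R_h(x)=+\infty\}$, which is a $G_\delta$ by Lemma 2.3(a). For $x\in\mathbb Q^n$ and $r\in\mathbb N$, the set $\{h\in\mathcal C_\gamma:R_h(x)>r\}$ is open by Lemma 2.3(a) and dense by Proposition 3.4. Apply Baire's theorem. □

Finally, the bound (3.7) is optimal for every value of the ratio $\rho_h/R_h$.

**Proposition 3.5.** *Let $n\ge2$, $q\in\,]0,1]$, $\beta>0$ and $\sigma>\gamma q$. There exist a point $x^0$ and locally Lipschitz functions $h_\varepsilon\in\mathcal C_\gamma$ such that $R_{h_\varepsilon}(x^0)=1$, $\rho_{h_\varepsilon}(x^0)\to q$ as $\varepsilon\downarrow0$, and $\partial_{\beta,\sigma}h_\varepsilon(x^0)=\emptyset$ for all small $\varepsilon$.*

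*Proof.* Let $h:=\frac\gamma2\|\cdot\|^2$, $x^0:=q\nu$ with $\|\nu\|=1$, and $a:=h(x^0)$. Put
$$g(y):=h(y)+\frac\varepsilon2+\gamma(1-q)\langle\nu,y-x^0\rangle.$$
For $b>a$ close to $a$, Proposition 3.3 yields a function $h_\varepsilon$ which equals $g$ near $x^0$. Since $\nabla g(x^0)=\gamma\nu$ and $\nabla^2g=\gamma I$, Lemmas 2.2 and 2.3(b) give $R_{h_\varepsilon}(x^0)=1$. The sublevel set of $h_\varepsilon$ through $x^0$ lies between $S_{a-\varepsilon/2}(h)$ and $S_{a+\varepsilon/2}(h)$, so $\rho_{h_\varepsilon}(x^0)\to q$.

If $\xi\in\partial_{\beta,\sigma}h_\varepsilon(x^0)$, then $\|\xi\|\ge\beta\sigma$. Taking $\lambda=1$ and $y=x^0+t\xi/\|\xi\|$ in (2.2) gives
$$\sigma t-\frac{t^2}{2\beta}\le\gamma qt+\frac{\gamma t^2}2+\varepsilon,\quad\forall\,t>0.$$
For $t=\sqrt\varepsilon$, this fails when $\varepsilon$ is small. □

## 4 Applications

### 4.1 Fractional Programming

For the ratios studied in [9], the answer to (1.1) is positive on all of $K$.

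**Corollary 4.1.** *Let $\varphi=p/\ell$, where $\ell$ is affine with $0<\ell\le M$ on $K$, and $p:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $\gamma M$. If $h\in\mathcal Q_\gamma(K)$ and $\partial^K_{\beta,\gamma}h=\partial^K_{\beta,\gamma}\varphi$ for some $\beta>0$, then $h-\varphi$ is constant on $K$.*

*Proof.* By [9, Proposition 4.1], $\varphi\in\mathcal Q_\gamma(K)$. Let $x\in K$, and let $\zeta$ be a convex subgradient of $p-\varphi(x)\ell$ at $x$. For $y\in K$,
$$M\max\{\varphi(y)-\varphi(x),0\}\ge p(y)-\varphi(x)\ell(y)\ge\langle\zeta,y-x\rangle+\frac{\gamma M}2\|y-x\|^2.$$
Hence $\beta\zeta/M\in\partial^K_{\beta,\gamma}\varphi(x)$, as in [9, Proposition 4.2]. So $D_{\beta,\gamma}(\varphi)=K$, and Theorem 3.1 applies. □

### 4.2 The Extragradient Projection Method

The method of [9] seeks $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$. Its assumptions (A0)–(A3) require $f$ to vanish on the diagonal and to be continuous, pseudomonotone and strongly quasiconvex in its second argument with modulus $\gamma$.

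Given $x^k$, the method computes $y^k\in\operatorname{Prox}_{\beta_kf(x^k,\cdot)}(x^k)$ and stops if $y^k=x^k$. Otherwise, a line search gives $z^k$ with $f(z^k,x^k)>0$. With $P_K$ the projection onto $K$, one then takes
$$\xi^k\in\partial^K_{\beta_k,\gamma}\big(f(z^k,\cdot)\big)(x^k),\qquad x^{k+1}=P_K(x^k-\alpha_k\xi^k).\tag{4.1}$$

**Corollary 4.2.** *Let $n\ge2$ and $K=\mathbb R^n$.*

*(a) For every $\beta'>0$, there exist a monotone, locally Lipschitz bifunction satisfying (A0)–(A3) and an open ball of starting points from which the first iteration cannot be completed for any $\beta_1\ge\beta'$.*

*(b) There exists a monotone bifunction satisfying (A0)–(A3) for which the first iteration cannot be completed from any point of $\mathbb Q^n$, for any $\beta_1>0$, even if $\gamma$ is replaced in (4.1) by a smaller positive number.*

*Proof.* Let $f(x,y):=h(y)-h(x)$, where $h$ is one of the functions produced by Theorem 3.4(b) with $P=[\beta',+\infty[\,\times\{\gamma\}$ for (a), and by Theorem 3.5 for (b). The set in (4.1) is the strong subdifferential of $h$ at $x^1$, which is empty. The method does not stop earlier, since $y^1=x^1$ would place $0$ in that set. □

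**Remark 4.1.** The method is easily repaired when all the functions $f(z,\cdot)$ are $L$-Lipschitz on $K$. By Corollary 3.1(b) and (2.3), there is always a vector $\xi^k$ with $\|\xi^k\|\le\beta_kL$ which satisfies (B) for $f(z^k,\cdot)$ at $x^k$. Since $f(z^k,x^*)\le0<f(z^k,x^k)$, using this vector in the projection step gives
$$\|x^{k+1}-x^*\|^2\le(1-\gamma\alpha_k\beta_k)\|x^k-x^*\|^2+\alpha_k^2\beta_k^2L^2.$$
This is the basic estimate [9, (3.8)]. For minimization problems, Clarke subgradients are used to the same effect in [7, 11].

## 5 Conclusions

A single strong subdifferential determines an lsc strongly quasiconvex function, up to a constant, wherever it is nonempty. It does so even across jumps, whose heights the Fréchet, limiting and Clarke subdifferentials can miss. In dimension at least two, however, it may be empty where the level sets are nearly flat, and the function may then be modified there without changing it. Results that rely on its nonemptiness therefore need an additional hypothesis, such as (3.7) or the fractional structure of Section 4.1.

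It remains open to characterize the set-valued maps that are strong subdifferentials, as maximal cyclic monotonicity does in the convex case.
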